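\documentclass{llncs}

\RequirePackage[margin=1.2in]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\push}{\textnormal{\textsf{push}}}
\newcommand{\pop}{\textnormal{\textsf{pop}}}
\newcommand{\stay}{\textnormal{\textsf{stay}}}
\newcommand{\Sim}{\textnormal{\textsf{Sim}}}
\newcommand{\TC}{\mathcal{TC}}
\newcommand{\Oh}{\mathcal{O}}

\begin{document}

\title{Balanced Multi-party Interactive Coding Without Handoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\maketitle

\begin{abstract}
We give a short proof of a theorem of Lewko and Vitercik. Every $n$-party protocol with $L$ bits of communication and a static speaking order on the complete network can be made resilient, with high probability, to a $\Theta(\frac1n)$ fraction of adversarial bit flips, using $\Oh(L)$ bits. If the protocol is balanced within each window of $n$ messages and $L \ge n^2\log n$, then each party handles only $\Theta(\frac Ln)$ of these bits. As in the original proof, the parties take turns as coordinator, but our coordinators pass nothing to one another. The analysis applies one counting lemma twice. It uses the existence of tree codes and of good block codes, and no earlier interactive coding theorem.
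\end{abstract}

\section{Introduction}

Coding theory, beginning with Shannon \cite{Sha48}, protects a message against a constant rate of errors while lengthening it by a constant factor. Schulman \cite{Sch96} obtained the same guarantee for a conversation between two parties. Protecting the messages one at a time cannot achieve this, since an adversary can cheaply destroy one short message and so derail everything that follows. The parties need a way to notice old mistakes and undo them.

With $n$ parties, this task can be entrusted to a coordinator, who then takes part in all of the communication. Lewko and Vitercik \cite{LV15} showed that the parties can share this burden. In this paper we prove their theorem with a simpler compiler and a shorter analysis.

\subsection{Prior Work in the Multiparty Setting}

Multi-party interactive coding began with Rajagopalan and Schulman \cite{RS94}, who treated random noise. Jain, Kalai, and Lewko \cite{JKL15} treated adversarial noise. By routing every message through one party $P^*$, they tolerate a $\Theta(\frac1n)$ fraction of errors with constant overhead.

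Lewko and Vitercik \cite{LV15} cut the protocol into chunks, run an adapted version of the compiler of \cite{JKL15} on each chunk, and rotate the role of $P^*$. The difficulty is that a new coordinator must check a past that it did not see. Their solution keeps a chain of nested hashes for each party, and the new coordinator fetches the latest hashes from whoever coordinated the preceding chunk. Because rewinding could overload that party, it answers only once, and later requests time out. Their analysis must therefore track who led each chunk, whether the parties agree about this, and which hashes have been used up. We know of no other proof of their theorem.

\subsection{Our Results}

Cut the messages of a protocol $\pi$ into consecutive \emph{windows} of $n$ messages each. Let $w_i$ be the largest number of messages that party $P_i$ sends or receives in one window. We call $\pi$ \emph{balanced} if $w_i = \Oh(1)$ for all $i$. The \emph{load} of a party is the number of bits it sends and receives. Logarithms are to base 2.

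\begin{theorem}\label{main_thm}
There are absolute constants $c>1$ and $\epsilon\in(0,1)$, and a compiler, with the following property. Given an $n$-party protocol $\pi$ on the complete network, with a static speaking order and $L=CC(\pi)$ one-bit messages, the compiler produces a protocol $\tilde\pi$ such that:
\begin{enumerate}
\item $CC(\tilde\pi)\le cL$ in every execution.
\item If the adversary flips at most $\frac{L}{128n}$ bits, and in particular if it flips at most an $\frac{\epsilon}{n}$ fraction of the bits sent, then $\tilde\pi$ simulates $\pi$ correctly with probability at least $1-2^{-L/(8n)}$.
\item In every execution, the load of $P_i$ is $\Oh\big((1+w_i)\frac Ln+n\log (nL)\big)$. If $\pi$ is balanced and $L\ge n^2\log n$, the load of every party is $\Theta(\frac Ln)$.
\end{enumerate}
\end{theorem}

This is Theorem 1 of \cite{LV15} with its hypotheses made explicit. Items 1 and 2 need no assumption on balance or length. Item 3 is asserted in \cite{LV15} only for protocols whose balance the underlying compiler can be made to preserve. Two such families are given there, and we relate them to our definition in Section \ref{sec:noiseless}. The length condition is implicit in \cite{LV15}: one turn as coordinator costs $\Omega(n\log(nL))$ bits in that compiler, so a load of $\Oh(\frac Ln)$ requires $L=\Omega(n^2\log n)$ there too.

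\paragraph{Our Techniques.}
Our first observation is that old coordinators hold nothing that is needed. Every bit of $\pi$ is recorded by exactly two parties, its sender and its receiver, and the simulation is correct precisely when the two copies always agree. Let each party view its recorded bits as a polynomial over a field of characteristic two, with the $t$th bit of $\pi$ as the coefficient of $Z^t$. Agreement then says that the $n$ polynomials sum to zero. Any party can test this by collecting one evaluation from each of the others. This removes the hash chains, the handoffs, the refusals and the timeouts.

Our second observation replaces the compiler of \cite{JKL15}. Within a chunk, each party simply obeys the coordinator and reports what it did through a tree code. Only the coordinator decodes. In all but a few rounds it knows the exact state of every party, so it can test agreement directly. Both levels can then follow one rule: advance if everything agrees, and otherwise rewind the parties that are furthest ahead.

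\subsection{Additional Related Work}

Most of our ingredients have appeared elsewhere. The rotating coordinator and the form of our measure of progress come from \cite{LV15}. Relaying messages through a coordinator who regularly hears from everyone comes from \cite{JKL15}. Sending a history of moves through a tree code, and the argument of Lemma \ref{lem:decode}, go back to Schulman \cite{Sch96}. Using tree codes inside logarithmic chunks and hashing between them is due to Brakerski and Kalai \cite{BK12}.

Cancellation between the two ends of an edge underlies the graph sketches of Ahn, Guha, and McGregor \cite{AGM12}, and King, Kutten, and Thorup \cite{KKT15} aggregate a polynomial identity test of this kind over a network. Closest to our use is the work of Fischer and Parter \cite{FP23} on mobile adversaries. They add up sketches of sent and received messages to find mismatches, and they also rewind only the parties that are furthest ahead. They bound the overhead in rounds, under a different noise model. Our contribution is to show that these ideas make the coordinator's past unnecessary, and to combine them with the one-sided chunk simulation above.

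For adversarial noise on general networks see \cite{HS16,GKR19}, and for a survey see \cite{Gel17}.

\section{Preliminaries}

We first describe the noiseless protocol and the noise, and then state the two standard coding facts that we use.

\subsection{The Noiseless Protocol}\label{sec:noiseless}

The protocol $\pi$ has $n\ge2$ parties and $L$ \emph{steps}. In each step, one party sends a bit to another. The sender and the receiver depend only on the index of the step. The bit is a function of the sender's input and of the bits that it has sent and received so far. Any coins used by $\pi$ are treated as part of the inputs. The last window may have fewer than $n$ steps. We append infinitely many empty windows, so that there is always a next window to simulate.

A party's \emph{record} of a window consists of one bit for each step of the window in which that party takes part. The record is \emph{correct} if these are the bits of the noiseless execution. A simulation is correct if every party outputs its correct records of all nonempty windows.

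A party's list of records of windows $1,\dots,m$ is \emph{legal} if every bit that the party sends in the list is the one that $\pi$ prescribes, given the party's input and the earlier bits of the list. Lists held by the $n$ parties for the same windows \emph{agree} if the sender and the receiver of each step hold the same bit for it.

\begin{lemma}\label{lem:agree}
Suppose every party holds a legal list for windows $1,\dots,m$. Then the lists are all correct if and only if they agree.
\end{lemma}

\begin{proof}
Correct lists agree. For the converse, we induct on the steps. If all earlier steps are recorded correctly, legality makes the sender's copy of the next bit correct, and agreement makes the receiver's copy correct. \qed
\end{proof}

\paragraph{Examples of balanced protocols.}
One family in \cite{LV15} has each party speak once per window, with the receiver of each message speaking next. Here $w_i\le3$. (Remark \ref{rem:long} treats longer messages.)

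The other family consists of synchronous protocols in which all parties send the same number $d$ of bits in a round. Since received bits count towards the load, we take each party to receive at most $Cd$ bits in that round, for an integer constant $C$. The steps of a round may be listed in any order. Sort them by receiver and cut them into $n$ groups of size $d$. The bipartite multigraph joining the sender of each step to its group is $d$-regular, so by K\"onig's theorem it splits into $d$ perfect matchings. Use these as windows. Each receiver meets at most $C+1$ groups, so $w_i\le C+2$.

\subsection{More Details of Our Model}

The adversary is computationally unbounded. It knows the inputs and everything that has happened so far, but not future coin tosses. It may flip bits on any link, subject only to its total budget. As in \cite{JKL15,LV15}, it cannot insert or delete bits, and the coordinator may choose adaptively whom to address. In our compiler a party always answers when queried, so we do not use the cost-free timeouts of \cite{LV15}.

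The parties share a clock. Each phase of the compiler is allotted a fixed time, enough for its longest execution, so everyone knows which phase is under way. The coordinator also plays its own part as an ordinary party. Its messages to itself are free and noiseless.

\subsection{Tree Codes and Block Codes}\label{sec:codes}

For every $m$ there is a code that encodes $m$ bits into $10m$ bits and corrects any $m$ flips. This is the Gilbert--Varshamov bound: a ball of radius $2m$ in $\{0,1\}^{10m}$ has fewer than $2^{8m}$ points, so the codewords can be chosen greedily. We call this the \emph{block code}. We also use the existence of tree codes.

\begin{theorem}[\cite{Sch96}]\label{thm:tree}
For every finite alphabet $A$ with $|A|\ge2$ there is an integer $\sigma=\Oh(\log|A|)$ such that the following holds for every depth $D$. There is a map $\TC$ from nonempty strings over $A$ of length at most $D$ to symbols in $\{0,1\}^\sigma$ such that, whenever $m\le D$ and $x,y\in A^m$ first differ at position $j$, we have $\TC(x_1\cdots x_l)\ne\TC(y_1\cdots y_l)$ for at least half of the indices $l\in\{j,\dots,m\}$.
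\end{theorem}

Suppose a sender extends a string one letter at a time and transmits $\TC$ of the current string after each letter. After each symbol, the receiver \emph{decodes}: it chooses a string of the current length whose sequence of symbols is nearest in Hamming distance to the sequence received.

\begin{lemma}\label{lem:decode}
If $e$ symbols are corrupted, then at most $4e$ of these decodings are wrong.
\end{lemma}

\begin{proof}
Suppose the $m$th decoding is wrong and first differs from the true string at position $j$. The two encodings coincide before $j$ and differ on at least half of $[j,m]$. On $[j,m]$, the received sequence is at least as close to the wrong encoding as to the true one. Hence at least a quarter of the symbols in $[j,m]$ are corrupted.

Take this interval for the last wrong decoding, then for the last wrong decoding before that interval begins, and so on. These intervals are disjoint and cover all wrong decodings, and their total length is at most $4e$. \qed
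\end{proof}

\section{Our Compiler}

\subsection{Overview}\label{sec:overview}

Set
\[k=2\lceil\log L\rceil+24 \qquad\text{and}\qquad K=\left\lceil \frac{L}{nk}\right\rceil.\]
We group the windows into consecutive \emph{chunks} of $k$ windows each, so the first $K$ chunks contain all of $\pi$. We assume $L\ge nk$ for now, and treat shorter protocols in the proof of Theorem \ref{main_thm}.

The compiler has two levels. At the inner level each party keeps a stack with one entry per window, and at the outer level it keeps a stack with one entry per chunk. At either level, we say that the $n$ stacks are \emph{in sync} if they have equal heights and all their entries are correct. The coordinator estimates the heights and whether the stacks are in sync. It then gives each party a \emph{verdict} by the following rule.

\begin{center}
\fbox{\begin{minipage}{0.85\textwidth}
\textbf{The rule.} If the stacks are in sync, every party is told to \push{} the next entry. Otherwise, the parties with the tallest stacks are told to \pop{} one entry, and the others are told to \stay.
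\end{minipage}}
\end{center}

An unreadable verdict is treated as \stay, and popping an empty stack does nothing.

\subsection{Simulating a Chunk}\label{sec:chunk}

The procedure $\Sim(\ell)$ tries to simulate $\ell$ further windows under one coordinator $P^*$. Each party starts with a legal list, called its \emph{base}, and an empty stack for the records of the windows that follow its base. It also starts an empty \emph{log}, which is a string over $A=\{\push,\pop,\stay,0,1\}$.

All communication consists of \emph{exchanges}. In an exchange, $P^*$ hands a party a verdict or a bit, without any encoding. The party appends one letter to its log and answers with $\TC$ of the log. Then $P^*$ decodes that party's log. An exchange costs $\Oh(1)$ bits.

The procedure runs for $2\ell$ \emph{rounds}, each with the following phases.

\begin{enumerate}
\item \textbf{$P^*$ issues verdicts.} From its latest decodings, $P^*$ reconstructs the $n$ stacks, as explained below. It takes them to be in sync if they have equal heights and agree. It hands each party its verdict under the rule, and each party logs the verdict that it receives.

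\item \textbf{$P^*$ relays one window.} If $P^*$ issued \push, it goes in order through the steps of the window that follows the reconstructed stacks. For each step, it hands the dummy bit $0$ to the sender. It then hands the receiver the last letter of the sender's newly decoded log (or $0$, if that letter is not a bit).

When a party is handed its $j$th bit of the round, it looks at its own $j$th step in the window that follows its stack. If this step exists and the party is its sender, it logs the bit that $\pi$ prescribes, given its input, its base, its stack, and the bits logged earlier in this round. Otherwise it logs the bit that it received.

\item \textbf{Each party carries out the verdict that it received.} On \push, it pushes the bits logged in this round as one record, provided that their number equals its number of steps in that window. If the number is wrong, it stays.
\end{enumerate}

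At the end, a party returns the bottom $\ell$ records of its stack. If it has fewer, it returns nothing.

By phase 2, a party's base followed by its stack is always a legal list. By phase 3, its stack is determined by its log and the number of windows in its base. This is how $P^*$ reconstructs the stacks: it replays phase 3 on each decoded log, assuming that every base has as many windows as its own. A decoded string that does not begin with a verdict is read as an empty stack.

\subsection{The $j$th Iteration}\label{sec:iteration}

The protocol $\tilde\pi$ consists of $3K$ \emph{iterations}, and $P^*=P_{1+(j \bmod n)}$ coordinates iteration $j$. The only state that a party carries from one iteration to the next is its outer stack, which is initially empty.

Let $\mathbb F$ be the field with $2^k$ elements. If the outer stack of $P_i$ holds the bit $b_{i,t}$ for step $t$, we write
\[f_i(Z)=\sum_t b_{i,t}Z^t\in\mathbb F[Z],\]
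where the sum ranges over the steps recorded in that stack. An iteration has the following phases.

\begin{enumerate}
\item \textbf{$P^*$ checks consistency.} It draws a fresh uniform $z\in\mathbb F$ and sends it to every party. Each $P_i$ answers with the height of its stack and with $f_i(z)$.

\item \textbf{$P^*$ issues verdicts.} It takes the stacks to be in sync if the reported heights are equal and the reported values sum to $0$. It sends each party its verdict under the rule.

\item \textbf{The parties simulate a chunk.} Whatever the verdicts, they run $\Sim(k)$ with coordinator $P^*$. Each party uses the contents of its outer stack as its base.

\item \textbf{Each party carries out the verdict that it received.} On \push, it pushes the $k$ records returned by $\Sim(k)$ as one entry. If nothing was returned, it stays.
\end{enumerate}

Heights are at most $3K<2^k$, so every message of phases 1 and 2 fits into $2k$ bits. Each is padded to that length and sent in the block code, which corrects $2k$ flips. The contents of each outer stack always form a legal list. After the last iteration, each party outputs the bottom $K$ entries of its stack, if it has that many.

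\section{Measuring Progress}

One lemma serves both levels. Consider $n$ stacks that are initially empty and undergo a sequence of \emph{moves}. In a move, each stack gains one entry, loses its top entry, or is unchanged. A move is \emph{good} if the stacks change as the rule prescribes for their true state and every entry pushed is correct. Otherwise it is \emph{bad}. The rounds of $\Sim$ are moves of the inner stacks, and the iterations of $\tilde\pi$ are moves of the outer stacks.

\begin{lemma}\label{lem:progress}
After $R$ moves of which at most $B$ are bad, every stack begins with at least $R-4B$ correct entries.
\end{lemma}

\begin{proof}
Let $g$ be the largest number such that every stack begins with $g$ correct entries, and let $h$ be the greatest height. Then $g\le h$, with equality exactly when the stacks are in sync. Our measure of progress is $M=2g-h$. It starts at $0$ and never exceeds $g$.

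If $g=h$, a good move increases both by one. If $g<h$, a good move decreases $h$ by one and leaves $g$ unchanged. So every good move increases $M$ by one. Any move decreases $g$ by at most one and increases $h$ by at most one, so it decreases $M$ by at most three. At the end, $g\ge M\ge (R-B)-3B$. \qed
\end{proof}

We apply this first to the rounds of a chunk simulation.

\begin{lemma}\label{lem:chunk}
Suppose that all bases are correct and cover the same windows, and that at most $\ell/32$ bits are flipped during $\Sim(\ell)$. Then every party returns its correct records of the next $\ell$ windows.
\end{lemma}

\begin{proof}
Call an exchange \emph{faulty} if the message of $P^*$ is altered or the decoding that follows the answer is wrong. A flip in a message of $P^*$ alters one message. By Lemma \ref{lem:decode} applied to each link, the wrong decodings number at most four times the flips in the answers. So at most $\ell/8$ exchanges are faulty. Call a round \emph{clean} if neither it nor the preceding round contains a faulty exchange. At most $\ell/4$ rounds are not clean.

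We claim that a clean round is good. Every party has an exchange in every round, so at the start of a clean round the latest decodings of $P^*$ are the true logs. (Before the first round, the logs are empty.) Hence $P^*$ reconstructs the true stacks. Since the bases are correct, Lemma \ref{lem:agree} shows that $P^*$ decides correctly whether the stacks are in sync. The verdicts arrive intact, which settles the case in which they are not in sync.

If they are in sync, $P^*$ and all the parties work on the same window, and each party is handed exactly one bit for each of its steps, in order. By induction on these steps, the sender logs the correct bit, $P^*$ decodes it, and the receiver logs it. So every party pushes its correct record, and the claim follows.

By Lemma \ref{lem:progress}, every stack finally begins with at least $2\ell-4\cdot\ell/4=\ell$ correct records. \qed
\end{proof}

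We now apply it to the iterations.

\begin{lemma}\label{lem:outer}
If at most $\frac{L}{128n}$ bits are flipped, then $\tilde\pi$ simulates $\pi$ correctly with probability at least $1-2^{-L/(8n)}$.
\end{lemma}

\begin{proof}
For a given iteration, let $f=f_1+\dots+f_n$, computed from the stacks at its start. Call the iteration \emph{noisy} if more than $k/32$ bits are flipped in it. Call it \emph{unlucky} if $f$ is not the zero polynomial but $f(z)=0$.

We claim that an iteration which is neither noisy nor unlucky is good. All messages of phases 1 and 2 are decoded correctly. If the heights differ, $P^*$ rightly concludes that the stacks are not in sync. If the heights are equal, then for each recorded step $t$, the coefficient of $Z^t$ in $f$ is the sum modulo 2 of the sender's and the receiver's copies of that bit. By Lemma \ref{lem:agree}, the stacks are in sync if and only if $f=0$. As the iteration is not unlucky, this holds if and only if $f(z)=0$. So in all cases every party receives the right verdict. When that verdict is \push, Lemma \ref{lem:chunk} shows that every party pushes its correct entry. This proves the claim.

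The number of flips is at most $\frac{L}{128n}\le\frac{Kk}{128}$, so at most $K/4$ iterations are noisy.

The polynomial $f$ has degree at most $L$ and is fixed before $z$ is drawn. So, conditioned on any past, an iteration is unlucky with probability at most $L/2^k\le 2^{-k/2-12}$. Any fixed set of more than $K/4$ iterations is therefore entirely unlucky with probability at most $(2^{-k/2-12})^{K/4}$. There are at most $2^{3K}$ such sets, so more than $K/4$ iterations are unlucky with probability at most
\[2^{3K}\left(2^{-k/2-12}\right)^{K/4}=2^{-Kk/8}\le2^{-L/(8n)}.\]
Outside this event, at most $K/2$ iterations are bad. By Lemma \ref{lem:progress}, every stack then begins with at least $3K-2K=K$ correct entries, and these cover all of $\pi$. \qed
\end{proof}

It remains to count the communication.

\begin{proof}[of Theorem \ref{main_thm}]
Whatever the adversary does, a round of $\Sim$ relays at most one window. So a round has at most $3n$ exchanges, and each $P_i\ne P^*$ takes part in at least one and at most $1+w_i$ of them.

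Suppose first that $L\ge nk$, so that $L/n\le Kk\le 2L/n$. An iteration costs $\Oh(nk)$ bits in all, and it costs $\Oh((1+w_i)k)$ bits to each $P_i\neq P^*$. The total communication is therefore $\Oh(Knk)=\Oh(L)$. Each party coordinates at most $3K/n+1$ iterations, so the load of $P_i$ is
\[\Oh\left(K(1+w_i)k+\Big(\frac Kn+1\Big)nk\right)=\Oh\left((1+w_i)\frac Ln+n\log(nL)\right).\]
Resilience is given by Lemma \ref{lem:outer}.

If $n<L<nk$, let $\tilde\pi$ be a single run of $\Sim(\lceil L/n\rceil)$ with empty bases. By Lemma \ref{lem:chunk}, it always succeeds within the error budget. If $L\le n$, the budget is less than one flip, and we let $\tilde\pi=\pi$. In both cases the total communication is $\Oh(L)$, and every load is $\Oh(L)=\Oh(nk)=\Oh(n\log(nL))$.

Thus $CC(\tilde\pi)\le cL$ for an absolute integer constant $c>1$. With $\epsilon=\frac1{128c}$, an $\frac\epsilon n$ fraction of $cL$ bits is $\frac L{128n}$ bits. This proves items 1 and 2 and the first part of item 3. (To have $CC(\tilde\pi)=cL$ exactly, one may pad with dummy bits.)

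Finally, suppose that $\pi$ is balanced and $L\ge n^2\log n$. Then $L/\log L\ge n^2/3$, so $n\log(nL)=\Oh(L/n)$ and every load is $\Oh(L/n)$. Every load is also $\Omega(L/n)$, since there are at least $2L/n$ rounds in all and every party communicates in each of them. \qed
\end{proof}

\begin{remark}\label{rem:long}
The same proof applies when each of the $L$ messages of $\pi$ has $b$ bits, with windows and $w_i$ still counted in messages. The letters of a log are now verdicts and $b$-bit strings, so tree code symbols have $\Oh(b)$ bits. Pad both messages of an exchange to at least $b$ bits and send them in the block code, so that altering either takes more than $b$ flips. Take $k=\lceil(2\lceil\log L\rceil+24)/b\rceil$ and $|\mathbb F|=2^{kb}$, regard $b$-bit strings as distinct elements of $\mathbb F$, and pad the messages of phases 1 and 2 of an iteration to $2kb$ bits. If $L\le n$, just send each message of $\pi$ in the block code. The costs and error thresholds above, expressed in terms of $k$ and $\ell$, are then multiplied by $b$. So items 1 and 2 hold with $CC(\pi)=bL$ in place of $L$, and the load of $P_i$ is $\Oh\big((1+w_i)\frac{bL}{n}+n(b+\log(nL))\big)$.
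\end{remark}

\begin{remark}
Like that of \cite{LV15}, our rotation is modular. The analysis of the iterations uses only three facts about $\Sim$: its outputs extend the bases legally, it satisfies Lemma \ref{lem:chunk}, and its costs are bounded in every execution. Any other chunk simulation with these properties can replace it.
\end{remark}

\end{document}
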